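# Untrusted Predictions and Release Dates: The Asymptotically Optimal Trade-off on a Single Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-clairvoyant preemptive scheduling on a single machine, where jobs arrive over time with predicted processing times and the objective is the sum of completion times. For this problem, Bampis et al. (IJCAI 2022) gave an $R$-robust algorithm with consistency $1+\Theta(1/R)$. We show that, as $R$ grows, the best consistency of a deterministic $R$-robust algorithm is
$$1+\Big(\frac{2}{3R}\Big)^{3/2}+O(R^{-2}).$$
For randomized algorithms against an oblivious adversary, it is $1+\Theta(R^{-2})$. When processing times are at least 1, as in the earlier work, the guarantees of both algorithms degrade linearly with the average prediction error. Without release dates, the deterministic answer is known to be $1+\Theta(R^{-2})$, so arrivals change the exponent of the trade-off.

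## 1 Introduction

A scheduler rarely knows how long a job will run, but it can often obtain an estimate from past executions. Learning-augmented algorithms use such estimates without assuming that they are correct. An algorithm is *$c$-consistent* if its competitive ratio is at most $c$ under exact predictions, and *$R$-robust* if its ratio is at most $R$ under all predictions. For the sum of completion times on one machine, the best deterministic trade-off between $c$ and $R$ was recently found for jobs that are all present at time zero. This paper treats jobs that arrive over time.

**Problem formulation and Contributions.** There are $n$ jobs and one machine, and preemption is free. A job becomes known at its release date, together with a prediction of its processing time. The actual processing time, which is at least 1, is revealed only when the job completes. Let $\eta$ be the total absolute prediction error.

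Theorem 7 of [Bampis *et al.*, 2022] divides the machine in fixed proportions between Round Robin and the *Shortest Remaining Predicted Processing Time* rule (SRPPT). For $R>4$, it gives the competitive ratio
$$\min\Big\{R,\ \frac{R}{R-4}\Big(1+\frac{2\eta}{n}\Big)\Big\}.$$
In Section 3 we give, for every $R>3$, a deterministic algorithm with ratio
$$\min\Big\{R,\ 1+\varepsilon(R)+\frac{R-1}{R-3}\cdot\frac{2\eta}{n}\Big\},$$
where
$$\varepsilon(R)=\min\Big\{\frac{2}{R-3},\ \Big(\frac{2}{3(R-3)}\Big)^{3/2}+\frac{18}{(R-3)^2}\Big\}.$$
The error-dependent bound is smaller than the earlier one for every $R>4$ and every $\eta$. We then prove that neither the exponent $3/2$ nor the constant $(2/3)^{3/2}$ can be improved. In Section 4 we determine the order of the randomized trade-off.

The table gives the robustness needed for consistency $1+\varepsilon$, as $\varepsilon\to0$.

| Setting | Earlier work | This paper |
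|---|---|---|
| No release dates, deterministic | $(1+o(1))\,\varepsilon^{-1/2}$, tight | |
| Release dates, deterministic | between $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-1})$ | $(\frac23+o(1))\,\varepsilon^{-2/3}$, tight |
| Release dates, randomized | $O(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1/2})$ |

Arrivals hurt for the following reason. A robust algorithm must spend some time on waiting jobs, so it still holds a small remainder of a job that the optimum has finished. If many jobs of the size of this remainder now arrive, the algorithm pays for the remainder once for each of them. Our main tool, Lemma 2, bounds this effect for every arrival sequence.

**Related Work.** Non-clairvoyant scheduling was introduced by [Motwani *et al.*, 1994], and consistency and robustness by [Lykouris and Vassilvitskii, 2018]. Fixed time sharing is due to [Purohit *et al.*, 2018]. It was extended to release dates by [Bampis *et al.*, 2022] and [Lindermayr and Megow, 2022]. Shortest Elapsed Time First is 2-competitive with release dates [Jäger *et al.*, 2022], and using it in place of Round Robin gives consistency $1+2/(R-2)$. This is the best earlier bound we know for our problem. It remains better than ours for small $R$, while ours is better for all $R\ge14$.

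Without release dates, [Wei and Zhang, 2020] proved the first lower bound on the trade-off, and [Benomar *et al.*, 2025] improved on time sharing. Robustness $O(\varepsilon^{-1/2})$ was obtained by [Li *et al.*, 2026; Benomar and Perchet, 2026; Tu *et al.*, 2026]. Benomar and Perchet determine the exact deterministic frontier and show that randomization beats it. All these results concern jobs released together.

We build on several ideas from this literature. [Benomar and Perchet, 2026] choose the Round Robin share so that a lower bound on the optimum keeps pace with the cost, and they analyze the schedule in layers of elapsed time. Our rule is a variant of theirs with layers of remaining predicted time. Comparing partial sums of remaining processing times is a classical way to prove the optimality of SRPT [Smith, 1978]. Our lower bounds start with the adversary of [Wei and Zhang, 2020] and continue with many short jobs, as is usual for flow time [Motwani *et al.*, 1994; Azar *et al.*, 2021]. Random pairs of jobs were used to evaluate predictions by [Im *et al.*, 2021; Eliáš *et al.*, 2024; Benomar *et al.*, 2025].

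## 2 Notations and Preliminaries

Job $j$ has release date $r_j\ge0$, actual processing time $x_j\ge1$ and prediction $y_j\ge0$. Write $v_+=\max\{v,0\}$ and
$$\eta^+=\sum_j(y_j-x_j)_+,\qquad \eta^-=\sum_j(x_j-y_j)_+,\qquad \eta=\eta^++\eta^-.$$
A job is *active* from its release to its completion, and $m(t)$ is the number of active jobs at time $t$. Active jobs may be processed simultaneously, at rates that sum to at most 1. The cost of the algorithm is
$$\mathrm{ALG}=\sum_j r_j+\int_0^\infty m(t)\,dt .$$
We call the integral of $m$ over a set of times the *flow* of that set. For a randomized algorithm, the instance is fixed in advance and ratios refer to the expected cost.

Let $\mathrm{OPT}(p)$ be the optimal cost for processing times $p$ and the given release dates, and let $\mathrm{OPT}=\mathrm{OPT}(x)$. Clearly $\mathrm{OPT}\ge\sum_jr_j$ and $\mathrm{OPT}\ge n(n+1)/2$. Lengthening the last piece of every overestimated job delays each completion by at most $\eta^+$. Hence, as in Lemma 2 of [Bampis *et al.*, 2022],
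$$\mathrm{OPT}(y)\le \mathrm{OPT}+n\eta^+. \tag{1}$$

For a nonnegative vector $p$, let $N_p(s)=|\{j:p_j\ge s\}|$ and $P(p)=\sum_{i\le j}\min\{p_i,p_j\}$. We abbreviate $N_y$ to $N$. The value $P(p)$ is the optimum without release dates [Smith, 1956], so
$$\tfrac12\int_0^\infty N_p(s)^2\,ds=\tfrac12\sum_{i,j}\min\{p_i,p_j\}\le P(p)\le\mathrm{OPT}(p). \tag{2}$$
The function $P$ is monotone and satisfies $P(p)+P(p')\le P(p+p')$.

**Preferential Schedules.** Fix $\rho>2$ and put $\beta=2/(\rho-2)$. Whenever a job is active, a *preferential schedule* splits the machine into a *main share* $1-\lambda(t)$ and a *side share* $\lambda(t)\in[0,2/\rho]$. Thus
$$\frac{\lambda}{1-\lambda}\le\beta,\qquad \frac1{1-\lambda}\le1+\beta .$$
Let $a_j(t)$ be the work that job $j$ has received from the main share. The main share follows SRPPT: it goes to the active job with the least value of $y_j-a_j(t)$, with ties broken by index. Denote this least value by $u(t)$. The side share may go to any active jobs. A job completes when it has received $x_j$ from the two shares together. All our rates are right-continuous and change finitely often.

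A time with an active job is *regular* if $u(t)>0$, and is an *overrun* time otherwise. At overrun times the main share serves a job beyond its prediction, so
$$\text{the overrun times have total length at most }(1+\beta)\eta^-. \tag{3}$$

For $s>0$, a *crossing* of level $s$ is a time with $u(t)=s$. Job $j$ crosses each level at most once, and by time $t$ it has crossed the positive levels in $(y_j-a_j(t),y_j]$. Hence level $s$ has at most $N(s)$ crossings. At each of them all active jobs have $y_j\ge s$, so $m(t)\le N(s)$.

We set $k(t)=i$ if $t$ is the $i$-th crossing of level $u(t)$, and $k(t)=0$ at overrun times. The algorithm can compute $k(t)$ online. Between arrivals and completions, $u$ falls at rate $1-\lambda$. A change of variables therefore gives, for nonnegative $f$,
$$\int_{\rm regular}f(t)\,dt=\int_0^\infty\ \sum_{t:\,u(t)=s}\frac{f(t)}{1-\lambda(t)}\,ds. \tag{4}$$

The first lemma turns the work of the two shares into a lower bound on the optimum.

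**Lemma 1.** *In a preferential schedule, let $\mathcal R$ be a set of times at which the side share runs Round Robin, that is, is divided equally among the active jobs. Then*
$$\int_{\rm regular}(1-\lambda)k\,dt+\frac12\int_{\mathcal R}\lambda m\,dt\le P(x).$$

*Proof.* Let $a_j$ and $q_j$ be the total work that job $j$ receives from the main and side shares. Let $I_j$ be the set of levels it crosses, so that $|I_j|\le a_j$. If level $s$ has $K(s)$ crossings, then by (4) the first integral equals
$$\int_0^\infty\frac{K(s)(K(s)+1)}2\,ds=\sum_{i\le j}|I_i\cap I_j|\le P(a).$$

At a time in $\mathcal R$ there are $m^2$ ordered pairs of active jobs, and both jobs of a pair receive side work at rate $\lambda/m$. Therefore $\int_{\mathcal R}\lambda m\,dt\le\sum_{i,j}\min\{q_i,q_j\}\le2P(q)$. Finally, $P(a)+P(q)\le P(a+q)=P(x)$. ∎

## 3 Deterministic Algorithms

We first bound the cost of the side share in an arbitrary preferential schedule. We then choose the share and prove a matching lower bound.

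### 3.1 The Cost of the Side Share

At regular times, select a part $\mu(t)\in[0,\lambda(t)]$ of the side share, piecewise constant in $t$. Define
$$\delta(s)=\sum_{t:\,u(t)=s}\frac{\mu(t)}{1-\mu(t)-(\lambda(t)-\mu(t))}=\sum_{t:\,u(t)=s}\frac{\mu(t)}{1-\lambda(t)},\qquad D=\int_0^\infty\delta(s)\,ds.$$
By (4), $\int_0^b\delta$ is the selected work done while $0<u(t)\le b$, and $D$ is the total selected work. This section mainly uses $\mu=\lambda$. The general case is needed in Section 4.

In the next lemma, $G(s)$ bounds the number of jobs by which the schedule can be behind while it works at level $s$.

**Lemma 2.** *For every preferential schedule and every choice of $\mu$, there is a bounded nonincreasing function $G:(0,\infty)\to\{0,1,2,\dots\}$ with bounded support such that*
$$\int G^2\le D+8\int G\delta \tag{5}$$
*and*
$$\mathrm{ALG}\le\mathrm{OPT}(y)+(1+\beta)\Big(n\eta^-+\int NG\Big)+n\int_{\rm regular}(\lambda-\mu)\,dt. \tag{6}$$
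*Every preferential schedule also satisfies*
$$\mathrm{ALG}\le(1+\beta)\big(\mathrm{OPT}(y)+n\eta^-\big). \tag{7}$$

*Proof.* **Step I: a reference schedule.** Put $w(t)=1-\lambda(t)+\mu(t)$ at regular times, $w(t)=0$ at overrun times, and $w(t)=1$ when no job is active. The *reference* replays an optimal schedule for the processing times $y$ at speed $w$. At time $t$ it has reached time $\int_0^tw\le t$ of that schedule, so it works only on released jobs.

We compare two vectors indexed by the jobs released by time $t$. The vector $z^*(t)$ lists their remaining times in the reference, and $m^*(t)$ is its number of positive entries. The vector $z(t)$ has entry $(y_j-a_j(t))_+$ for an active job and $0$ for a completed job. At a regular time, $z$ has exactly $m$ positive entries, the least of which is $u$.

For $h\ge0$, let $T_h(z)$ be the sum of all entries except the $h$ largest. It is $0$ if there are at most $h$ entries. For $l\ge0$, define
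$$\Delta_l(t)=\max_{h\ge0}\big[T_{h+l}(z(t))-T_h(z^*(t))\big]\ \ge 0 .$$
This function is piecewise linear and is zero before the first release. We claim that it has no upward jumps, that it grows only at regular times, and that it then grows at rate at most $\mu(t)$.

- A release appends the same entry $p$ to both vectors. With $T_{-1}=\infty$, each $T_h$ is replaced by $\min\{T_h+p,\ T_{h-1}\}$. This preserves the family of inequalities $T_{h+l}(z)\le T_h(z^*)+\Delta_l$, $h\ge0$.
- A completion can only lower an entry of $z$.
- Apart from these events, neither vector changes at overrun times. When no job is active, $\Delta_l=0$.
- At a regular time with $\Delta_l>0$, every maximizing $h$ has $T_{h+l}(z)>0$. This sum includes the least positive entry of $z$, so it falls at rate $1-\lambda$. The sum $T_h(z^*)$ falls at rate at most $w=1-\lambda+\mu$.

This proves the claim.

**Step II: the number of extra jobs.** For $i\ge1$, call a regular time *$i$-late* if some $h\ge0$ satisfies
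$$h+i\le m\quad\text{and}\quad T_{h+i}(z)\ge T_h(z^*).$$
A regular time with $\Delta_i>0$ is $i$-late. So is a regular time with $m-m^*\ge i$, by taking $h=m^*$.

At an $i$-late time, the $h+i$ largest entries of $z$ are all at least $u$. Thus $T_{h+l}(z)\ge T_{h+i}(z)+(i-l)u$ for $0\le l<i$, and
$$\Delta_l(t)\ge(i-l)\,u(t). \tag{8}$$
In particular, the time is also $l$-late for $1\le l<i$.

Let $b_i$ be the supremum of $u(t)$ over the $i$-late times, with $b_i=0$ if there are none. Then $b_1\ge b_2\ge\cdots$, and $b_i=0$ for $i>n$. Define $G(s)=|\{i:b_i\ge s\}|$. At every regular time,
$$m(t)-m^*(t)\le G(u(t)). \tag{9}$$

By Step I, $\Delta_0\le D$ at all times. For $l\ge1$, the function $\Delta_l$ grows only at $l$-late times, and at these times $u\le b_l$. Hence $\Delta_l\le\int_0^{b_l}\delta$ at all times. Taking suprema in (8) gives
$$b_1\le D,\qquad (i-l)\,b_i\le\int_0^{b_l}\delta\quad(1\le l<i).$$
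For $i\ge2$ choose $l=\lfloor i/2\rfloor$. Then $2i-1\le4(i-l)$, and each $l\ge1$ is chosen twice. Therefore
$$\int G^2=\sum_{i\ge1}(2i-1)b_i\le D+8\sum_{l\ge1}\int_0^{b_l}\delta=D+8\int G\delta ,$$
which is (5).

**Step III: the cost.** Let $U(t)$ and $U^*(t)$ count the unfinished jobs of the schedule and of the reference, including those not yet released. Then $\mathrm{ALG}=\int U$ and $\int wU^*=\mathrm{OPT}(y)$. Since $U\le n$,
$$\mathrm{ALG}\le n\int(1-w)\,dt+\mathrm{OPT}(y)+\int w\,(U-U^*)\,dt .$$
By (3), $\int(1-w)\le(1+\beta)\eta^-+\int_{\rm regular}(\lambda-\mu)$.

Unreleased jobs count in both $U$ and $U^*$, so $U-U^*\le m-m^*$. Thus only regular times can contribute positively to the last integral. By (9) and (4), it is at most
$$\int_{\rm regular}G(u(t))\,dt\le(1+\beta)\int NG .$$
This proves (6).

For (7), take $\mu=0$. Then $G=0$ by (5). Outside overrun times we therefore have $U\le U^*\le(1+\beta)wU^*$. The overrun times cost at most $(1+\beta)n\eta^-$. ∎

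### 3.2 A Preferential Algorithm

**Algorithm.** Given $R>3$, set $\rho=R-1$, so that $\beta=2/(R-3)$. *Layered Preferential Round Robin* (LPRR) is the preferential schedule whose side share runs Round Robin and is determined by
$$\frac{\lambda(t)}{1-\lambda(t)}=\beta\Big(1-\frac{\rho\,k(t)}{m(t)}\Big)_+ . \tag{10}$$
In particular, $\lambda=2/\rho$ at overrun times, and $\lambda=0$ when $k\ge m/\rho$.

**Example.** Let $R=5$, and release six exactly predicted unit jobs at time 0. While the first job runs, $k=1$ and $m=6$, so $\lambda=1/4$. This job completes at time $24/19$. The other jobs cross only levels that it has already crossed, and they run with $\lambda=0$. The cost is $414/19\approx21.8$, against an optimum of $21$.

**Lemma 3.** *LPRR is $R$-robust.*

*Proof.* Since $\beta(\rho/2-1)=1$, rule (10) gives $\lambda m(\rho/2-1)\ge(1-\lambda)(m-\rho k)$. Rearranging,
$$m\le\rho\big((1-\lambda)k+\tfrac12\lambda m\big). \tag{11}$$
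By Lemma 1, the total flow is at most $\rho P(x)$. Hence $\mathrm{ALG}\le\sum_jr_j+\rho P(x)\le R\cdot\mathrm{OPT}$. ∎

**Lemma 4.** *For LPRR and $\mu=\lambda$, we have $\delta(s)\le\min\{\kappa N(s),\,\gamma N(s)^2\}$, where*
$$\kappa=\frac{\beta}{2\rho},\qquad\gamma=\frac{4\beta}{27\rho^2}.$$

*Proof.* We may assume $N(s)>0$. Put $\alpha=N(s)/\rho$. At the $i$-th crossing of level $s$, we have $k=i$ and $m\le N(s)$. Thus
$$\delta(s)\le\beta\sum_{i\ge1}(1-i/\alpha)_+ .$$
The sum is at most $\int_0^\alpha(1-v/\alpha)\,dv=\alpha/2$, which gives the first bound.

If the sum has $h\ge1$ positive terms, put $v=(h+1)/(2\alpha)\in(0,1)$. The sum then equals
$$h(1-v)=\alpha^2\cdot\frac{4h}{(h+1)^2}\cdot v^2(1-v)\le\frac4{27}\alpha^2 ,$$
which gives the second bound. ∎

**Theorem 5.** *For every $R>3$, LPRR is $R$-robust and satisfies*
$$\mathrm{ALG}\le(1+\varepsilon(R))\,\mathrm{OPT}+\frac{R-1}{R-3}\,n\eta .$$
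*Its competitive ratio is therefore at most $\min\{R,\ 1+\varepsilon(R)+\frac{R-1}{R-3}\cdot\frac{2\eta}n\}$.*

*Proof.* Robustness is Lemma 3. Apply Lemma 2 with $\mu=\lambda$. Let $b$ be the right end of the support of $G$, with $b=0$ if $G=0$. Put
$$Z=\int NG,\qquad X=\Big(\int_0^bN^2\Big)^{1/2},\qquad Y=\Big(\int_b^\infty N^2\Big)^{1/2} .$$
By (2), $X^2+Y^2\le2P(y)$, and hence $XY\le P(y)$.

Since $G$ is integer-valued, $G\ge1$ on $(0,b)$. Using the first bound of Lemma 4 below $b$ and the second above $b$, we get $D\le\kappa Z+\gamma Y^2$. The first bound also gives $\int G\delta\le\kappa Z$. By the Cauchy–Schwarz inequality and (5),
$$Z^2\le X^2\int G^2\le\gamma X^2Y^2+9\kappa X^2Z .$$
For nonnegative numbers, $Z^2\le A^2+BZ$ implies $Z\le A+B$. Therefore
$$Z\le\sqrt\gamma\,XY+9\kappa X^2\le(\sqrt\gamma+18\kappa)\,\mathrm{OPT}(y).$$
Since $(1+\beta)/\rho=\beta/2$,
$$(1+\beta)(\sqrt\gamma+18\kappa)=(\beta/3)^{3/2}+\tfrac92\beta^2 .$$
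The minimum of this value and $\beta$ is exactly $\varepsilon(R)$. The better of (6) and (7) now gives
$$\mathrm{ALG}\le(1+\varepsilon(R))\,\mathrm{OPT}(y)+(1+\beta)n\eta^- .$$
The stated inequality follows from (1) and $\varepsilon(R)\le\beta$. The ratio follows from $\mathrm{OPT}\ge n^2/2$. ∎

### 3.3 A Lower Bound

For readability, the lower bounds use processing times below 1. In each proof they are bounded below by a positive number depending only on $R$. Multiplying all times by a factor fixed in advance therefore makes every processing time exceed 1.

Both lower bounds use the following instance. At time 0 we release $n_0\ge2$ jobs, one of length 1 and the others of length $L\ge1$. At time 1 we release $M$ short jobs of length $p\le1$. All predictions are exact. Let $S\ge\mathrm{OPT}$ be the cost of running the unit job, then the short jobs, and then the rest.

**Lemma 6.** *If each initial job has at least $p$ units of work left at time 1, then the schedule costs at least $S+(M+1)p$.*

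*Proof.* For $i\le M+1$, the $i$-th completion occurs no earlier than $1+ip$. In the schedule defining $S$, it occurs at $1+(i-1)p$.

Let $W$ be the total work. For $i>M+1$, at most $n_0+M-i$ jobs remain after the $i$-th completion, each of length at most $L$. This completion thus occurs no earlier than $W-(n_0+M-i)L$, which is its time in the schedule defining $S$. ∎

**Theorem 7.** *Let $R\ge2$ and $p=2/(3R)$. Every deterministic $R$-robust algorithm has consistency at least*
$$1+\frac{p^{3/2}}{1+4\sqrt p}.$$

*Proof.* Take $L=1$ and $n_0=\lfloor1/p\rfloor+1$. Run the algorithm on the initial jobs alone, and let $e_1\ge\dots\ge e_{n_0}$ be the work they have received by time 1. We claim that $e_1\le1-p$.

Suppose not. Then $\sum_{j\ge2}e_j<p$, and Chebyshev's sum inequality gives
$$P(e)=\sum_jje_j\le e_1+\frac{n_0+2}2\sum_{j\ge2}e_j\le1+\frac{n_0p}2 .$$
Keep the predictions, and change the actual lengths to $e_j+\xi$ for some $\xi>0$. The algorithm behaves identically until time 1, so it pays at least $n_0$. The optimum is at most $1+n_0p/2+n_0^2\xi$. Robustness therefore requires
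$$n_0\le R+n_0/3+Rn_0^2\xi .$$
Since $n_0>3R/2$, this fails for a small $\xi$ depending only on $R$. The claim follows.

Return to exact predictions, and release $M=\lfloor n_0/\sqrt p\rfloor$ short jobs at time 1. The run before time 1 is unchanged. By Lemma 6, the cost is at least $S+n_0\sqrt p$. On the other hand,
$$S=\sum_{i=1}^M\big(1+(i-1)p\big)+\sum_{h=1}^{n_0}(Mp+h)\le n_0\Big(\frac1{\sqrt p}+n_0+n_0\sqrt p+\frac12\Big).$$
Using $n_0\le1/p+1$ and $p\le1/3$, we obtain $S\le(n_0/p)(1+4\sqrt p)$. Since $\mathrm{OPT}\le S$, the theorem follows. ∎

Theorems 5 and 7 together determine the leading term of the trade-off.

**Corollary 8.** *As $R\to\infty$, the best consistency of a deterministic $R$-robust algorithm is $1+(2/(3R))^{3/2}+O(R^{-2})$. Consequently, as $\varepsilon\to0$, the best deterministic robustness at consistency $1+\varepsilon$ is $(\frac23+o(1))\,\varepsilon^{-2/3}$.*

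## 4 Randomized Algorithms

The term $R^{-3/2}$ comes from running Round Robin on moderately many jobs. That work serves to check that the waiting jobs are not much shorter than predicted. A randomized algorithm can make this check on two random jobs.

### 4.1 A Preferential Algorithm

**Algorithm.** Fix $\rho\ge4$, so that $\beta\le4/\rho\le1$. Call a regular time *moderate* if $\rho k(t)<m(t)\le\rho^2$. At all other times, *Sampled LPRR* runs Round Robin with the side share (10).

The algorithm also maintains a depth $\theta$, initially $\rho^{-2}$. A moderate time is *critical* if $u(t)>2\theta$. At moderate times that are not critical, $\lambda=0$. At critical times the algorithm executes the following *phase*, which is suspended at all other times.

1. **Wait.** Use $\lambda=0$ until the flow of this step reaches $\rho^3\theta$.
2. **Test.** Draw two active jobs independently and uniformly. Give the side share $\lambda=2/\rho$ to the first and then to the second, until each has completed or has received at least $\theta$ work in total. The test *passes* if both jobs have $x_j>\theta$, which is known at this point.
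3. **Fall back.** If the test fails, run Round Robin with $\lambda=2/\rho$ until the flow of this step reaches $\rho^3\theta$.

When a phase ends, $\theta$ is doubled and a new phase begins. For every outcome of the draws, the result is a preferential schedule.

**Lemma 9.** *Sampled LPRR is $200\rho$-robust.*

*Proof.* By (11) and Lemma 1, the times that are not moderate have flow at most $\rho P(x)$.

Let $\bar\theta$ be the final depth. Each level has fewer than $\rho$ moderate crossings, and $m\le\rho^2$ at each of them. At a moderate time that is not critical, $\lambda=0$ and $u\le2\bar\theta$. By (4), these times have flow at most $2\rho^3\bar\theta$.

A test uses at most $2\theta$ side work. It therefore occupies at most $\rho\theta$ units of critical time and has flow at most $\rho^3\theta$. A whole phase has flow at most $3\rho^3\theta$. The depths sum to less than $2\bar\theta$, so all moderate times together have flow at most $8\rho^3\bar\theta$.

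It remains to bound $\mathbb E[\bar\theta]$. Consider a phase with $\rho^2\theta\ge8P(x)$. Its fallback step cannot finish, because Lemma 1 would then give
$$P(x)\ge\tfrac12\cdot\tfrac2\rho\cdot\rho^3\theta=\rho^2\theta .$$
So the phase ends only if its test passes. The test draws from more than $\rho$ jobs. Conditioned on the past, it passes with probability at most
$$\frac{N_x(\theta)^2}{\rho^2}\le\frac{2P(x)}{\rho^2\theta}\le\frac14,$$
where the first inequality follows from (2).

Let $\theta^*$ be the first depth in the doubling sequence with $\rho^2\theta^*\ge8P(x)$. Initially $\rho^2\theta=1\le P(x)$, so $\rho^2\theta^*\le16P(x)$. We have shown that $\Pr[\bar\theta\ge2^i\theta^*]\le4^{-i}$. Hence
$$\mathbb E[\bar\theta]\le\theta^*\Big(1+\sum_{i\ge1}2^{i-1}4^{-i}\Big)=\tfrac32\theta^*\le\frac{24P(x)}{\rho^2}.$$
Altogether, $\mathbb E[\mathrm{ALG}]\le\sum_jr_j+193\rho P(x)\le200\rho\,\mathrm{OPT}$. ∎

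**Theorem 10.** *For every $\rho\ge4$, Sampled LPRR has expected competitive ratio at most*
$$\min\Big\{200\rho,\ \Big(1+\frac{140}{\rho^2}\Big)\Big(1+\frac{10\eta}n\Big)\Big\}.$$

*Proof.* The first bound is Lemma 9. For the second, fix the outcome of the draws. Apply Lemma 2 with $\mu=0$ while a fallback step is executing, and $\mu=\lambda$ at all other regular times.

A crossing of level $s$ has $\mu>0$ only if $k<m/\rho\le N(s)/\rho$. Therefore
$$\delta(s)\le\beta N(s)/\rho\le4N(s)/\rho^2. \tag{12}$$

We next bound $D$. At a regular time that is not moderate, $\mu>0$ requires $m>\rho^2$, and hence $N(u)>\rho^2$. By (12) and (2), these times contribute at most $4\rho^{-4}\int N^2\le8P(y)/\rho^4$.

The rest of $D$ comes from tests. Level $s$ has at most $N(s)/\rho$ moderate crossings, each with $m\le N(s)$. By (4), the waiting steps thus have total flow at most $\int N^2/\rho\le2P(y)/\rho$. A phase that reaches its test has finished its waiting step, so it has $\theta\le2P(y)/\rho^4$. Each test uses at most $2\theta$ side work and the depths double, so all tests together use at most $8P(y)/\rho^4$. Thus $D\le16P(y)/\rho^4$.

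Put $Z=\int NG$. By the Cauchy–Schwarz inequality, (2), (5) and (12),
$$Z^2\le2P(y)\Big(\frac{16P(y)}{\rho^4}+\frac{32Z}{\rho^2}\Big).$$
Hence $Z\le(\sqrt{32}+64)P(y)/\rho^2\le70\,\mathrm{OPT}(y)/\rho^2$ for every outcome.

Finally, we bound the expectation of $\int_{\rm regular}(\lambda-\mu)$, which is the side work of the fallback steps. Since $m>\rho$ at critical times, one fallback step executes for at most $\rho^2\theta$ time and uses at most $2\rho\theta$ side work.

Let $f_\theta$ be the number of jobs with $x_j\le\theta$ and $y_j>2\theta$. At a critical time every active job has $y_j>2\theta$. Conditioned on the past, a test of depth $\theta$ therefore fails with probability at most $2f_\theta/\rho$. The expected side work of all fallback steps is at most $4\sum_\theta\theta f_\theta$, summed over the doubling sequence.

If job $j$ is counted in $f_\theta$, then $[\theta,2\theta)\subseteq[x_j,y_j]$. These intervals are disjoint for different depths, so $\sum_\theta\theta f_\theta\le\eta^+$. Taking expectations in (6) and using (1),
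$$\mathbb E[\mathrm{ALG}]\le\Big(1+\frac{140}{\rho^2}\Big)\mathrm{OPT}(y)+2n\eta^-+4n\eta^+\le\Big(1+\frac{140}{\rho^2}\Big)(\mathrm{OPT}+5n\eta).$$
The ratio follows from $\mathrm{OPT}\ge n^2/2$. ∎

### 4.2 A Lower Bound

**Theorem 11.** *For $R\ge2$, every randomized $R$-robust algorithm has consistency at least $1+1/(8\lceil4R\rceil^2)$.*

*Proof.* Use the instance of Section 3.3 with $n_0=\lceil4R\rceil$, $L=2$, $p=n_0^{-2}$ and $M=n_0^2$. Let $B$ be the event that the unit job receives more than $1-p$ work by time 1. On $B$, every other initial job receives less than $p$.

Consider a second instance with only the initial jobs and the same predictions, in which the jobs predicted to have length 2 have actual length $p$. Its optimum is at most $1+pn_0(n_0+1)/2\le2$. Use the same random choices on both instances. On $B$, the two runs agree before time 1, so the cost on the second instance is at least $n_0$. Robustness gives $\Pr[B]\le2R/n_0\le1/2$.

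On the first instance, the cost is always at least $\mathrm{OPT}$. Outside $B$, it is at least $\mathrm{OPT}+1$ by Lemma 6. The expected cost is thus at least $\mathrm{OPT}+1/2$, while
$$\mathrm{OPT}\le S\le1+2M+\sum_{h=2}^{n_0}2h\le4n_0^2 .$$
The consistency is therefore at least $1+1/(8n_0^2)$. ∎

Taking $\rho=R/200$ in Theorem 10 gives the matching order.

**Corollary 12.** *As $R\to\infty$, the best consistency of a randomized $R$-robust algorithm against an oblivious adversary is $1+\Theta(R^{-2})$.*

## 5 Conclusion

On a single machine with release dates, consistency $1+\varepsilon$ requires and admits deterministic robustness $(\frac23+o(1))\varepsilon^{-2/3}$ and randomized robustness $\Theta(\varepsilon^{-1/2})$. These statements are asymptotic: we have not determined the exact deterministic curve at a fixed $R$, and the constants of the randomized algorithm are not optimized. We have also not treated multiple machines. Lemma 2 uses the fact that the main share serves a single shortest job, and it would be interesting to find an analogue for parallel machines or weighted jobs.

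## References

[Azar *et al.*, 2021] Y. Azar, S. Leonardi, and N. Touitou. Flow time scheduling with uncertain processing time. In *STOC*, 2021.

[Bampis *et al.*, 2022] E. Bampis, K. Dogeas, A. Kononov, G. Lucarelli, and F. Pascual. Scheduling with untrusted predictions. In *IJCAI*, pages 4581–4587, 2022.

[Benomar and Perchet, 2026] Z. Benomar and V. Perchet. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503.

[Benomar *et al.*, 2025] Z. Benomar, R. Cosson, A. Lindermayr, and J. Schlöter. Non-clairvoyant scheduling with progress bars. arXiv:2509.19662.

[Eliáš *et al.*, 2024] M. Eliáš, H. Kaplan, Y. Mansour, and S. Moran. Learning-augmented algorithms with explicit predictors. arXiv:2403.07413.

[Im *et al.*, 2021] S. Im, R. Kumar, M. Montazer Qaem, and M. Purohit. Non-clairvoyant scheduling with predictions. In *SPAA*, pages 285–294, 2021.

[Jäger *et al.*, 2022] S. Jäger, G. Sagnol, D. Schmidt genannt Waldschmidt, and P. Warode. Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling. arXiv:2211.02044.

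[Li *et al.*, 2026] S. Li, N. Christianson, and T. Li. Near-optimal consistency–robustness bounds for non-clairvoyant scheduling. arXiv:2610.29037.

[Lindermayr and Megow, 2022] A. Lindermayr and N. Megow. Permutation predictions for non-clairvoyant scheduling. In *SPAA*, pages 357–368, 2022.

[Lykouris and Vassilvitskii, 2018] T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. In *ICML*, 2018.

[Motwani *et al.*, 1994] R. Motwani, S. Phillips, and E. Torng. Non-clairvoyant scheduling. *Theor. Comput. Sci.*, 130(1):17–47, 1994.

[Purohit *et al.*, 2018] M. Purohit, Z. Svitkina, and R. Kumar. Improving online algorithms via ML predictions. In *NeurIPS*, 2018.

[Smith, 1956] W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 3(1-2):59–66, 1956.

[Smith, 1978] D. R. Smith. A new proof of the optimality of the shortest remaining processing time discipline. *Operations Research*, 26(1):197–199, 1978.

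[Tu *et al.*, 2026] M. Tu, A. Liu, and M. Z. J. Shen. Robustness from execution structure in learning-augmented non-clairvoyant scheduling. arXiv:2612.50772.

[Wei and Zhang, 2020] A. Wei and F. Zhang. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. In *NeurIPS*, 2020.
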